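# JACOBI-TYPE SUFFICIENCY OF UNMAXIMIZED INCLUSIONS FOR NONCONVEX STATE CONSTRAINED OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unmaximized Inclusion (UI) conditions in normal form are known to be sufficient for linear-convex problems. We show that, together with the maximum condition, they also support a sufficiency theory for nonconvex state constrained problems with Lipschitz data, bounded control sets and convex endpoint sets. Under a suitably continuous deformation of the problem, strict local optimality persists along a continuous family of normal extremals for as long as no other extremal, ordinary or relaxed, branches from it. For a fixed final state, and under a qualification on the state constraint, this gives a Jacobi theorem which needs no second derivatives, no Legendre condition and no regularity of the control. As an application we treat problems with a free initial state whose state constraint is inactive, or smooth and controllable to first order. There the extremals near a given one are unique minimizers in a common neighbourhood if and only if no two of them meet. An example shows that the Jacobi theorem is false for the usual nonsmooth maximum principle.

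**Mathematics Subject Classification.** 49K15, 49J52, 49K40.

**Keywords and phrases.** Optimal control, state constraints, nonsmooth analysis, sufficient conditions, conjugate points.

## INTRODUCTION

In this paper we derive sufficient conditions for local optimality in which only solutions of first order conditions of unmaximized inclusion type appear. We consider the problem

$$(P)\quad\left\{\begin{array}{ll}\text{Minimize } g(x(0),x(1))+\int_0^1L(t,x(t),u(t))\,dt&\\ \text{subject to}&\\ \quad\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)&\text{a.e. }t\in[0,1]\\ \quad h(t,x(t))\le0&\text{for all }t\in[0,1]\\ \quad(x(0),x(1))\in C,&\end{array}\right.$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The functions involved are only Lipschitz in $(x,u)$, and neither $U(t)$ nor the velocity set need be convex.

Let $H(t,x,p,u,\lambda)=p\cdot f(t,x,u)-\lambda L(t,x,u)$. In the usual nonsmooth maximum principle [5, 16] the adjoint inclusion is

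$$-\dot p(t)\in\operatorname{co}\partial_xH(t,x(t),q(t),u(t),\lambda),\tag{0.1}$$

where $q$ is $p$ plus the contribution of the state constraint. De Pinho and Vinter [9] observed that its normal form is not sufficient, even for linear-convex problems. They repaired this defect by replacing (0.1) with the *Unmaximized Inclusion* (UI)

$$(-\dot p(t),\xi(t))\in\operatorname{co}\partial_{x,u}H(t,x(t),q(t),u(t),\lambda),\qquad\xi(t)\in\operatorname{co}N_{U(t)}(u(t)).\tag{0.2}$$

De Pinho, Ferreira and Fontes proved the necessity of (0.2) under state constraints, first for convex velocity sets [7] and then in general [8]. The maximum condition was added to it in [3, 6]. Thus necessity has been freed from convexity. The question left is what becomes of sufficiency, which was the reason for introducing (0.2).

For smooth problems the answer is Jacobi's: an extremal is locally optimal up to its first conjugate point. Extensions to optimal control have mainly followed two routes. One uses a second variation or a Riccati inequality (see *e.g.* [4, 19]). The other embeds the extremal in a field and differentiates along the field [12, 13]. In its Hamiltonian form this calls for a flow whose projection is bi-Lipschitz [2, 15], and it has recently been carried out for piecewise regular extremals in [1]. For Lipschitz data there is in general no second variation and no flow.

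We show that neither is needed. Throughout, the control sets are bounded, $C$ is convex, and extremals are solutions of (0.2) and of the maximum condition, relaxed solutions included.

- Along a continuous family of problems and of normal extremals, strict local optimality can be lost only where other extremals branch off (Theorem 2.1). It is therefore inherited, for example, from a linear-convex problem with a unique solution.
- With the horizon as parameter we obtain a Jacobi theorem for problems with a fixed final state (Theorem 2.2). It assumes a qualification on the state constraint only. Nothing is assumed about the order of that constraint or about the switching structure of the control.
- Suppose the initial state is free, and the state constraint is inactive or satisfies the smoothness and controllability hypothesis H6. Then an extremal that no neighbouring extremal meets is a strict local minimizer. Moreover, absence of crossings characterizes the unique optimality of all nearby extremals (Theorem 3.1).

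The choice of adjoint inclusion matters. If extremals are defined by (0.1), Theorems 2.1 and 2.2 are false (Example 3.3). So the advantage of the unmaximized inclusion found in [9] reaches well beyond convex problems.

The principle that an isolated minimum survives a deformation is due to Bobylev. See [10], where it is applied to smooth variational and control problems. Ioffe and Schwartzman [11] extended it to continuous functions on metric spaces through a "potential well" theorem, and our Lemma 4.5 adapts their idea. These abstract results do not say which pointwise conditions describe the critical points of a nonsmooth constrained control problem, and Example 3.3 shows that the obvious candidate is wrong.

Our proof moves $\max_th(t,x(t))$ into the cost, as in [8], and smooths the data, as in [18]. Its central point is a deformation of relaxed controls in which the decrease of the cost bounds the displacement of the *state*, uniformly in the smoothing parameter. The obstructions to such a deformation converge to solutions of (0.2).

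## 1. PRELIMINARIES

We write $B$ for the closed unit ball, $d_S$ for the distance to a set $S$, $\|\cdot\|$ for the supremum norm and $a^+=\max\{a,0\}$. The symbols $N_S$ and $\partial$ denote the limiting normal cone and subdifferential, so that $\operatorname{co}\partial$ is Clarke's subdifferential (see [5, 16]). We also use

$$\partial^>_xh(t,x)=\operatorname{co}\{\lim\nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0\}.\tag{1.1}$$

The hypotheses on (P) are the following.

**H1** $[f,L](\cdot,x,u)$ is measurable. There is $K\in L^1$ such that $[f,L](t,\cdot,\cdot)$ is bounded by $K(t)$ and Lipschitz with constant $K(t)$.

**H2** $U$ is measurable, and its values are nonempty closed subsets of a fixed ball.

**H3** $C$ is closed and convex, and $g$ is Lipschitz with constant $K_g$.

**H4** $h$ is continuous, and $h(t,\cdot)$ is Lipschitz with constant $K_h$.

Our results are local in $x$. Data satisfying these bounds on bounded sets of $(x,u)$ are therefore covered, after truncation.

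A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on $U(t)$. Relaxed controls form a convex set $\mathcal R$, which is compact and metrizable in its usual weak topology [17]. An *arc* is a solution $x$ of

$$\dot x(t)=\int f(t,x(t),u)\,\nu_t(du)$$

for some $\nu\in\mathcal R$, and we then say that $\nu$ *generates* $x$. The arc is *admissible* if it satisfies the endpoint and state constraints. Its cost is

$$J(x)=g(x(0),x(1))+\min\Big\{\int_0^1\!\!\int L(t,x(t),u)\,\nu_t(du)\,dt:\ \nu\text{ generates }x\Big\}.$$

An admissible arc $\bar x$ is a *local minimizer* if $J(x)\ge J(\bar x)$ for all admissible arcs $x$ uniformly close to $\bar x$. It is *strict* if the inequality is strict for $x\ne\bar x$.

Define

$$A(t,x,q,u,\lambda)=\{a:\ (a,\xi)\in\operatorname{co}\partial_{x,u}H(t,x,q,u,\lambda)\text{ for some }\xi\in\operatorname{co}N_{U(t)}(u)\},$$

$$E(t,x,q,\lambda)=\operatorname{co}\{(f(t,x,u),a):\ u\text{ maximizes }H(t,x,q,\cdot,\lambda)\text{ on }U(t),\ a\in A(t,x,q,u,\lambda)\}.$$

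*Multipliers* for an admissible arc $x$ consist of $p\in W^{1,1}$, a nonnegative Radon measure $\mu$, a Borel function $\gamma$ and a scalar $\lambda\ge0$ such that

$$\|p\|+\mu([0,1])+\lambda>0,\tag{1.2}$$

$$(\dot x(t),-\dot p(t))\in E(t,x(t),q(t),\lambda)\quad\text{a.e.},\tag{1.3}$$

$$(p(0),-q(1))\in\lambda\operatorname{co}\partial g(x(0),x(1))+N_C(x(0),x(1)),\tag{1.4}$$

$$\gamma(t)\in\partial^>_xh(t,x(t))\ \ \mu\text{-a.e.},\qquad\operatorname{supp}\mu\subset\{t:h(t,x(t))=0\}.\tag{1.5}$$

Here $q(t)=p(t)+\int_{[0,t)}\gamma\,d\mu$, except at the final time, where the integral is taken over the closed interval. Note that (1.3) implies $|\dot p|\le K|(q,\lambda)|$.

An admissible arc is an *extremal* if it has multipliers with $\lambda=1$. It is *normal* if it has no multipliers with $\lambda=0$.

When $H$ has a single maximizer, (1.3) is just (0.2) together with the maximum condition. The convex hull in $E$ accounts for chattering between several maximizers.

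If an ordinary process $(\bar x,\bar u)$ satisfies the maximum condition with $\lambda=1$, its cost is $J(\bar x)$. Any ordinary process $(x,u)$ costs at least $J(x)$. Local minimality of $\bar x$ then makes $(\bar x,\bar u)$ a (strong) local minimizer in the sense of [8]. Weak local minimality is obtained by applying the results with $U(t)\cap(\bar u(t)+\delta B)$ in place of $U(t)$.

We shall use the following variant, for relaxed arcs, of the necessary conditions in [3, 6]. It is proved in Section 4.

**Proposition 1.1.** *Under H1–H4, every normal local minimizer is an extremal.*

## 2. MAIN RESULTS

Consider a family of problems $(P_s)$, $s\in[0,1]$, with data $f_s,L_s,g_s,h_s,C_s$, which is continuous in the following sense.

**H5** Every $(P_s)$ satisfies H1–H4 with the same $U$, $K$, $K_g$, $K_h$, and:

- the functions $g_s(e)$, $d_{C_s}(e)$ and $h_s(t,x)$ are jointly continuous in all their arguments, including $s$;
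- the multifunction $(s,e)\mapsto\operatorname{co}\partial g_s(e)$ has closed graph;
- for each $s$ and almost every $t$, whenever $(s_i,x_i,q_i,u_i,\lambda_i)\to(s,x,q,u,\lambda)$, we have $[f_{s_i},L_{s_i}](t,x_i,u_i)\to[f_s,L_s](t,x,u)$, and all limits of elements of $\operatorname{co}\partial_{x,u}H_{s_i}(t,x_i,q_i,u_i,\lambda_i)$ lie in $\operatorname{co}\partial_{x,u}H_s(t,x,q,u,\lambda)$.

Linear interpolation between two sets of functions $f,L,g,h$ satisfies H5. In forming $\partial^>_xh_s$ by (1.1) we also allow $s_i\to s$. This changes nothing when $h$ is independent of $s$.

Given admissible arcs $\bar x_s$ of $(P_s)$, we call $s$ a *branching value* if there are $s_i\to s$ and extremals $x_i$ of $(P_{s_i})$ with $0<\|x_i-\bar x_{s_i}\|\to0$.

**Theorem 2.1.** *Assume H5. For each $s$ let $\bar x_s$ be a normal admissible arc of $(P_s)$, with $\bar x_s$ and $J_s(\bar x_s)$ depending continuously on $s$. Suppose that $\bar x_0$ is a strict local minimizer of $(P_0)$ and that $[0,1]$ contains no branching value. Then there is $r>0$ such that, for every $s$,*

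$$J_s(x)>J_s(\bar x_s)\quad\text{for all admissible arcs }x\text{ of }(P_s)\text{ with }0<\|x-\bar x_s\|\le r.$$

The proof is given in Section 4.

We now turn to a single problem (P) with a fixed final state:

$$C=C_0\times\{x_1\},\qquad g=g(x(0)).\tag{2.1}$$

A problem with a fixed initial state is brought to this form by reversing time.

An arc on $[0,T]$ is called *feasible* if $x(0)\in C_0$ and $h(t,x(t))\le0$ on $[0,T]$. Its cost on $[0,T]$ is written $J^T(x)$. A feasible arc is an *extremal on $[0,T]$* if (1.3) and (1.5) hold there with $\lambda=1$ and

$$p(0)\in\operatorname{co}\partial g(x(0))+N_{C_0}(x(0)).$$

No condition is imposed at $T$.

Let $\bar x$ be admissible for (P), and fix $k>K_g$. A *rival* of $\bar x$ is an extremal $x$ on some $[0,T]$, different from the restriction of $\bar x$, which for some choice of multipliers either *meets* $\bar x$,

$$x(T)=\bar x(T),\qquad|q(T)|\le k,\tag{2.2}$$

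or *aims at* $\bar x$,

$$x(T)\ne\bar x(T),\qquad q(T)=k\,\frac{\bar x(T)-x(T)}{|\bar x(T)-x(T)|}.\tag{2.3}$$

A time $T\in[0,1]$ is *conjugate* if there are rivals $x_i$ on intervals $[0,T_i]$ with $T_i\to T$ and $\max_{[0,T_i]}|x_i-\bar x|\to0$.

In practice $k$ is taken larger than the norm of a costate of $\bar x$. Alternative (2.3) takes the place of the classical assumption of normality on every subinterval. That assumption fails, for instance, when $\bar x(T)$ lies on the boundary of a smooth state constraint set.

We need only the following qualification.

**CQ** The arc $\bar x$ has no multipliers with $\lambda=0$ and $q(1)=0$.

By Gronwall's inequality, CQ holds whenever the state constraint is inactive along $\bar x$.

**Theorem 2.2** (Jacobi theorem)**.** *Assume H1–H4 and (2.1), and let $\bar x$ be an admissible arc satisfying CQ. Suppose that, for some $k>K_g$, no time in $[0,1]$ is conjugate. Then $\bar x$ is a strict local minimizer for (P). More precisely, there is $r>0$ such that*

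$$J^T(x)+k|x(T)-\bar x(T)|>J^T(\bar x)\tag{2.4}$$

*for every $T\in[0,1]$ and every feasible arc $x$ on $[0,T]$ with $0<\max_{[0,T]}|x-\bar x|\le r$.*

*Proof.* Write $t\wedge s=\min\{t,s\}$ and define

$$[f_s,L_s]=\mathbf 1_{[0,s]}(t)\,[f,L],\qquad h_s(t,x)=h(t\wedge s,x),\qquad C_s=C_0\times\mathbb R^n,$$

$$g_s(x(0),x(1))=g(x(0))+k|x(1)-\bar x(s)|,\qquad\bar x_s(t)=\bar x(t\wedge s).$$

H5 holds, its last requirement being met at every $t\ne s$. Both $\bar x_s$ and $J_s(\bar x_s)=J^s(\bar x)$ are continuous in $s$. The arcs of $(P_0)$ are constant, and $\bar x_0$ is a strict minimizer because $k>K_g$.

Take multipliers for an admissible arc $x$ of $(P_s)$. On $[s,1]$ both $x$ and $p$ are constant. Replace the restriction of $\mu$ to $[s,1]$ by an atom of the same mass at $s$, and replace $\gamma$ there by its mean. Since $\partial^>_xh_s(t,\cdot)\subset\partial^>_xh(t\wedge s,\cdot)$, and the latter has convex values, we obtain (1.3) and (1.5) on $[0,s]$ with the same final value of $q$.

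If $\lambda=1$, the transversality condition at the final time reads (2.2) or (2.3). Hence every branching value is a conjugate time, and so there are none.

If $\lambda=0$ and $x=\bar x_s$, the final value of $q$ is zero. Keep $p$ constant and take $\mu=0$ on $(s,1]$. Then $q=0$ there, and we obtain multipliers for $\bar x$ which CQ excludes. So each $\bar x_s$ is normal, and Theorem 2.1 gives (2.4). $\square$

We do not claim that optimality is always lost at a conjugate time. A converse of a different kind is contained in the next theorem.

## 3. APPLICATIONS

In this section we keep (2.1) and take $C_0=\mathbb R^n$. This also serves problems with a prescribed initial state. In that case $g$ is an arbitrary Lipschitz function at our disposal, and plays the role of the initial Lagrangian manifold in [2, 15].

When the state constraint is active we assume the following. It is the usual inward pointing condition, written for the reversed direction of time.

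**H6** $K$ is constant, $h$ is of class $C^2$, and $\nabla_xh(t,\bar x(t))\ne0$ whenever $h(t,\bar x(t))=0$. There are $\eta,\delta_0>0$ such that, for almost every $t$ and all $x\in\bar x(t)+\delta_0B$ with $h(t,x)\ge-\delta_0$,

$$\max_{u\in U(t)}\{h_t(t,x)+\nabla_xh(t,x)\cdot f(t,x,u)\}\ge\eta.$$

An arc on $[0,T]$ is called *$\delta$-close* if $|x(t)-\bar x(t)|\le\delta$ on $[0,T]$.

**Theorem 3.1.** *Assume H1–H4 and (2.1) with $C_0=\mathbb R^n$. Let $\bar x$ be an extremal of (P). Suppose that the state constraint is inactive along $\bar x$, or that H6 holds.*

(i) *Suppose that, for some $\delta>0$ and all $T$, the only $\delta$-close extremal on $[0,T]$ ending at $\bar x(T)$ is the restriction of $\bar x$. Then $\bar x$ is a strict local minimizer.*

(ii) *The following are equivalent.*

- (a) *For some $\delta>0$ and all $T$, two $\delta$-close extremals on $[0,T]$ with the same endpoint coincide.*
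- (b) *For some $r\ge\delta>0$ and all $T$, every $\delta$-close extremal on $[0,T]$ is the unique minimizer of $J^T$ among the $r$-close feasible arcs with the same endpoint.*

*When they hold, every $z$ near $\bar x(T)$ with $h(T,z)\le0$ is the endpoint of a locally minimizing extremal on $[0,T]$.*

*Proof.* **Step 1.** We bound the multipliers by an argument of the kind used in normality theory (see [14]). Let $x$ be a $\delta$-close feasible arc on $[0,T]$, with $\delta$ small. Let (1.3) and (1.5) hold with $\lambda\in\{0,1\}$ and $|p(0)|\le\lambda K_g$. Put $q(T^-)=p(T)+\int_{[0,T)}\gamma\,d\mu$. We claim that

$$\|p\|+\mu([0,T))+|q(T^-)|\le R\lambda,\tag{3.1}$$

with $R$ independent of $x$ and $T$. If the constraint is inactive, this is Gronwall's inequality.

Under H6 we may take $\gamma(t)=\nabla_xh(t,x(t))$, which is Lipschitz in $t$. Set $\sigma(t)=\mu([0,t))$ and $\psi(t)=p(t)-\int_0^t\sigma\dot\gamma\,d\tau$. Then $q=\psi+\sigma\gamma$ on $[0,T)$, and

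$$\psi(0)=p(0),\qquad|\dot\psi|\le\text{const}\cdot(\lambda+|\psi|+\sigma).$$

By (1.3), $q\cdot\dot x\ge q\cdot f(t,x,u)-2\lambda K$ for all $u\in U(t)$. Hence, almost everywhere on the set where $h(t,x(t))\ge-\delta_0$,

$$\sigma(t)\,\frac d{dt}h(t,x(t))\ge\eta\,\sigma(t)-2K(\lambda+|\psi(t)|).$$

Let $t_1<T$ belong to $\operatorname{supp}\mu$. If $\eta\,\mu([0,t_1])>2K(\lambda+|\psi(t_1)|)$, then $h(t,x(t))$ increases strictly from the value $0$ just after $t_1$, which is impossible. Therefore

$$\sigma(t)\le\frac{2K}{\eta}\Big(\lambda+\max_{[0,t]}|\psi|\Big)\qquad\text{for all }t\le T,$$

and (3.1) follows from Gronwall's inequality.

If $\lambda=0$ and $q(T)=0$, then (3.1) gives $p=0$, $\mu([0,T))=0$ and $\mu(\{T\})\gamma(T)=0$. For small $\delta$, the number $|\nabla_xh|$ is bounded below at the points within $\delta$ of $\bar x$ where $h=0$. So $\mu=0$. Thus CQ holds, and every $\delta$-close feasible arc is normal for a problem with free final state.

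**Step 2.** Fix $k>\max\{K_g,3R\}$. Let $x$ be a $\delta$-close extremal on $[0,T]$, and let $z\in\bar x(T)+\delta B$ satisfy $h(T,z)\le0$ and $z\ne x(T)$. Put $w=(z-x(T))/|z-x(T)|$. We claim that $q(T)\ne kw$ if $\delta$ is small.

Suppose that $q(T)=kw$. Then $\mu(\{T\})\gamma(T)=kw-q(T^-)\ne0$. Hence $h(T,x(T))=0$ and

$$\gamma(T)\cdot w\ge\frac{k-R}{k+R}\,|\gamma(T)|\ge\tfrac12|\gamma(T)|.$$

For small $\delta$, Taylor's formula gives $h(T,z)>0$, a contradiction.

Taking $z=\bar x(T)$, we see that no nearby rival satisfies (2.3). Assertion (i) now follows from Theorem 2.2.

**Step 3.** Clearly (b) implies (a). Assume (a), with $\delta$ small enough for Steps 1 and 2. Then (2.4) holds for some $r\le\delta$. By compactness there is $d\in(0,r]$ such that the two sides of (2.4) differ by at least $3kd$ whenever $\max_{[0,T]}|x-\bar x|=r$.

Let $|z-\bar x(T)|\le d$ and $h(T,z)\le0$. Minimize $J^T(x)+k|x(T)-z|$ over the $r$-close feasible arcs. Minimizers exist, and comparison with $\bar x$ shows that their distance from $\bar x$ is less than $r$. By Step 1 and Proposition 1.1 they are extremals. By the transversality condition and Step 2 they end at $z$.

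By (a) there is only one minimizer, and every $d$-close extremal ending at $z$ coincides with it. This proves (b), with $d$ in place of $\delta$, and the last assertion. $\square$

For comparison with field theory, let the state constraint be inactive and let $g$ be of class $C^1$. Suppose that (1.3) has a unique solution with initial data $(z,\nabla g(z))$, and denote its state component by $X(t,z)$. Then (i) asks only that

$$X(t,z)\ne\bar x(t)\quad\text{for all }t\text{ and all }z\ne\bar x(0)\text{ near }\bar x(0).$$

When $X$ is of class $C^1$, this follows from the classical condition $\det\nabla_zX(t,\bar x(0))\ne0$ on $[0,1]$. In contrast with [15], however, $X(t,\cdot)$ need not be bi-Lipschitz or even injective. The price is that, when the Cauchy problem has several solutions, all of them must be examined.

In the following examples we use time intervals other than $[0,1]$, which is only a matter of scaling.

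**Example 3.2.** On $[0,T_1]$ take $\dot x=u\in\{-1,0,1\}$, $L=|u|-|x|$, $g=|x(0)|$ and $x(T_1)=0$. Let $\bar x\equiv0$. There is no second variation at $\bar x$.

Consider an extremal and a maximal interval on which $x>0$. There $\dot p=-1$, and $p\ge1$ at the start of the interval. The state can decrease only when $p\le-1$, so a return to zero takes longer than $2$. The case $x<0$ is symmetric. By Theorem 3.1(i), $\bar x$ is a strict local minimizer if $T_1\le2$.

This is exact. The arc $x(t)=\min\{a,T_1-t\}$ costs $(2-T_1)a+a^2/2$, which is negative for $T_1>2$ and small $a>0$.

**Example 3.3** (the unmaximized inclusion cannot be replaced by (0.1))**.** The state is $(x,y)\in\mathbb R^2$, the control is $(u,v)\in[-1,1]\times[0,1]$, and time runs over $[-1,\pi]$. The initial state is free, $g=|x(-1)|$, and the final state is $(0,0)$. There is no state constraint. With $y^-=\max\{-y,0\}$ and the convention $0/0=0$, define the Lipschitz function

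$$\varphi(y,v)=-y^-+\frac{(|v|-y^-)^2}{|v|+y^-}.$$

The dynamics and running cost are

$$\begin{array}{lll}\dot x=0,\quad\dot y=0,&L=\varphi(y,v)&\text{for }t\le0,\\ \dot x=u,\quad\dot y=x^2+x^4-u^2,\quad&L=u^6&\text{for }t>0.\end{array}$$

The zero process has cost $0$, and it is an extremal with zero costate for both (0.1) and (0.2). It is not even a weak local minimizer. Indeed, take $x=\varepsilon\sin t$ on $[0,\pi]$. Then $y(0)=-\varepsilon^4\int_0^\pi\sin^4t\,dt$, and with $v=y^-$ on $[-1,0]$ the cost is $y(0)+O(\varepsilon^6)<0$.

Now define extremals with $\operatorname{co}\partial_xH$ in place of $A$. We show that, for small $\delta$, a $\delta$-close extremal which vanishes at a time $T$ vanishes on $[-1,T]$. This is clear for $T\le0$, so let $T>0$. Denote the costate by $(p,\vartheta)$.

On $[-1,0]$ the maximum condition gives $v=y^-$. If $y<0$, then $\varphi$ is smooth near $(y,v)$ and $\varphi_y=1$ there. If $y\ge0$, then $v=0$ and $\varphi(\cdot,0)\equiv0$. Since $\vartheta(-1)=0$, on $[0,T]$ we have

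$$\vartheta\equiv1\ \text{ if }y(0)<0,\qquad\vartheta\equiv0\ \text{ if }y(0)\ge0.\tag{3.2}$$

On $[0,T]$ we have $-\dot p=\vartheta(2x+4x^3)$, so $p$ varies by less than $1$ when $\delta$ is small. The maximizing $u$ is unique and has the sign of $p$. If $x(0)\ne0$, then $p(0)=\operatorname{sgn}x(0)$ and $|x|$ increases, contradicting $x(T)=0$. So $x(0)=x(T)=0$, and $p$ vanishes somewhere. It follows that

$$|p|\le6\int_0^T|x|\,dt<1,\qquad p=2\vartheta u+6u^5.$$

If $\vartheta=0$, then $p\equiv0$ and $u\equiv0$, and the extremal is zero.

If $\vartheta=1$, the identity $\int_0^Tpu\,dt=-\int_0^T\dot p\,x\,dt$ yields

$$y(0)=\int_0^T(u^2-x^2-x^4)\,dt=\int_0^T(x^4-3u^6)\,dt.$$

Since $|u|\le3\int_0^T|x|\,dt$, Hölder's inequality gives $\int_0^Tu^6\,dt\le(3\pi)^6\delta^2\int_0^Tx^4\,dt$. Thus $y(0)\ge0$ for small $\delta$, contradicting (3.2).

So Theorem 3.1(i) fails for (0.1). Its deduction from Theorems 2.1 and 2.2 applies equally to (0.1), so those theorems fail as well. The unmaximized inclusion escapes the example because it admits every $\vartheta\in[0,1]$ when $y(0)=0$.

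If we delete the interval $[-1,0]$ and add $\min\{y(0),0\}$ to $g$, the same computation shows that $\operatorname{co}\partial g$ cannot be replaced by $\partial g$ in (1.4).

## 4. PROOF OF THEOREM 2.1

We proceed in four steps. The first two do not use the absence of branching values.

**Step 1: a penalized problem and its smoothing.** Let $X_0$ be a closed ball containing every $\bar x_s(0)+2B$, and let $\mathcal X=X_0\times\mathcal R$. This is a compact convex metrizable set. For $\chi=(x_0,\nu)\in\mathcal X$, let $x_{s,\chi}$ be the arc of $(P_s)$ generated by $\nu$ from $x_0$, and put

$$\rho_s(\chi)=\|x_{s,\chi}-\bar x_s\|.$$

Fix $\kappa>0$ and let $G_s=g_s+\kappa d_{C_s}$. With $x=x_{s,\chi}$, define

$$\Psi_s(\chi)=G_s(x(0),x(1))+\int_0^1\!\!\int L_s(t,x(t),u)\,\nu_t(du)\,dt+\kappa\max_th_s^+(t,x(t))-J_s(\bar x_s).\tag{4.1}$$

By H5, $x_{s,\chi}$, $\rho_s(\chi)$ and $\Psi_s(\chi)$ are continuous in $(s,\chi)$. We have $\Psi_s\ge0$ where $\rho_s=0$, and the set

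$$F_s=\{\chi:\ \rho_s(\chi)=0,\ \Psi_s(\chi)=0\}$$

is nonempty, compact and convex.

Define $E^0_s$ like $E_s$, but with the stronger requirement $\xi\in K(t)|(q,\lambda)|\operatorname{co}\partial d_{U(t)}(u)$. It is a compact convex subset of $E_s$. By H5, for each $s$ and almost every $t$, limits of elements of $E^0_{s_i}(t,x_i,q_i,\lambda_i)$ lie in $E^0_s(t,x,q,\lambda)$ when the arguments converge.

Call an arc $x$ of $(P_s)$, admissible or not, *$\kappa$-critical* if there are $p,\mu,\gamma$ such that, with $e=(x(0),x(1))$,

$$(\dot x(t),-\dot p(t))\in E^0_s(t,x(t),q(t),1)\quad\text{a.e.},\tag{4.2}$$

$$(p(0),-q(1))\in\operatorname{co}\partial g_s(e)+\kappa\,\partial d_{C_s}(e),\tag{4.3}$$

$$\gamma(t)\in\partial^>_xh_s(t,x(t))\ \ \mu\text{-a.e.},\qquad\mu([0,1])\le\kappa,\qquad\int h_s(t,x(t))\,d\mu=\kappa\max_th_s^+(t,x(t)).\tag{4.4}$$

An admissible $\kappa$-critical arc is an extremal.

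A superscript $\varepsilon$ denotes convolution with a smooth probability density supported in $\varepsilon B$. It is taken in $(x,u)$ for $f_s,L_s,H_s$, in $x$ for $h_s$, and in $e$ for $G_s$. Let $x^\varepsilon$ be the arc generated by $\chi$ for the dynamics $f^\varepsilon_s$, and put

$$w(t)=\exp\big([h^\varepsilon_s(t,x^\varepsilon(t))-\sqrt\varepsilon\,]/\varepsilon\big).$$

Define $\Psi^\varepsilon_s(\chi)$ by (4.1) with $G_s^\varepsilon$, $L_s^\varepsilon$, $x^\varepsilon$ in place of $G_s$, $L_s$, $x$, and with the maximum replaced by $\varepsilon\log(1+\int_0^1w\,dt)$. The functions $t\mapsto h_s(t,x_{s,\chi}(t))$ are equicontinuous, so

$$\omega(\varepsilon):=\sup_{s,\chi}|\Psi^\varepsilon_s(\chi)-\Psi_s(\chi)|\to0\quad\text{as }\varepsilon\to0.$$

Associate with $\chi$ the quantities

$$\mu(dt)=\frac{\kappa\,w(t)\,dt}{1+\int_0^1w},\qquad\gamma(t)=\nabla_xh^\varepsilon_s(t,x^\varepsilon(t)),\qquad(\zeta_0,\zeta_1)=\nabla G^\varepsilon_s(x^\varepsilon(0),x^\varepsilon(1)),$$

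and the solution $p$, with its corresponding $q$, of the linear problem

$$-\dot p(t)=\int\nabla_xH^\varepsilon_s(t,x^\varepsilon(t),q(t),u,1)\,\nu_t(du),\qquad-q(1)=\zeta_1.$$

For $\chi'=(x_0',\nu')$ write $\chi_\tau=\chi+\tau(\chi'-\chi)$. The usual integration by parts shows that the right derivative of $\Psi^\varepsilon_s(\chi_\tau)$ at $\tau=0$ is

$$D(\chi,\chi')=(\zeta_0-p(0))\cdot(x_0'-x_0)-\int_0^1\!\!\int H^\varepsilon_s(t,x^\varepsilon(t),q(t),u,1)\,(\nu'_t-\nu_t)(du)\,dt.$$

For fixed $s$ and $\varepsilon$, $D$ is continuous on $\mathcal X\times\mathcal X$ and affine in $\chi'$. The derivative at $\tau<1$ is $D(\chi_\tau,\chi')/(1-\tau)$, and therefore

$$\Psi^\varepsilon_s(\chi_\tau)=\Psi^\varepsilon_s(\chi)+\tau D(\chi,\chi')+o(\tau)\quad\text{uniformly in }\chi,\chi'.\tag{4.5}$$

We measure the size of a variation by

$$\Delta(\chi,\chi')=|x_0'-x_0|+\max_{t_1\in[0,1]}\Big|\int_0^{t_1}\!\!\int f_s(t,x_{s,\chi}(t),u)\,(\nu'_t-\nu_t)(du)\,dt\Big|.$$

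This function is continuous, and convex in $\chi'$. With $M=\exp\|K\|_{L^1}$, Gronwall's inequality gives

$$\|x_{s,\chi_\tau}-x_{s,\chi}\|\le M\tau\Delta(\chi,\chi').\tag{4.6}$$

We say that $\chi$ is *$(\varepsilon,c)$-stationary* for $(P_s)$ if

$$D(\chi,\chi')+c\,\Delta(\chi,\chi')\ge0\quad\text{for all }\chi'\in\mathcal X.$$

**Lemma 4.1.** *Let $s_i\to s$, $\varepsilon_i\to0$, $c_i\to0$ and $\chi_i\to\chi=(x_0,\nu)$, with $\rho_s(\chi)\le1$. Suppose that $\chi_i$ is $(\varepsilon_i,c_i)$-stationary for $(P_{s_i})$. Then $x=x_{s,\chi}$ is $\kappa$-critical, and $\nu$ attains the minimum defining $J_s(x)$.*

*Proof.* Write $\chi_i=(x_{0,i},\nu_i)$. Let $x_i,p_i,q_i,\mu_i,\gamma_i,\zeta_i$ be the smoothed objects associated with $\chi_i$, and put $H_i(t,u)=H^{\varepsilon_i}_{s_i}(t,x_i(t),q_i(t),u,1)$.

*Consequences of stationarity.* Varying only the initial state, which is interior to $X_0$, we get

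$$|p_i(0)-\zeta_{0,i}|\le c_i.\tag{4.7}$$

Next choose measurably a maximizer $v(t,u)$ of $H_i(t,\cdot)-c_iK(t)|\cdot-u|$ on $U(t)$. Let $\nu'_t$ be the image of $\nu_{i,t}$ under $v(t,\cdot)$, and keep the initial state. For this variation $\Delta\le\int\!\!\int K(t)|v(t,u)-u|\,\nu_{i,t}(du)\,dt$. Stationarity gives

$$\int_0^1\!\!\int\big[H_i(t,v(t,u))-c_iK(t)|v(t,u)-u|-H_i(t,u)\big]\,\nu_{i,t}(du)\,dt\le0.$$

The integrand is nonnegative. Hence, for almost every $t$, each $u\in\operatorname{supp}\nu_{i,t}$ itself maximizes $H_i(t,\cdot)-c_iK(t)|\cdot-u|$ on $U(t)$. For such $u$,

$$H_i(t,u)\ge\max_{U(t)}H_i(t,\cdot)-c_iK(t)\operatorname{diam}U(t).\tag{4.8}$$

A minimizer on a set of a Lipschitz function also minimizes that function plus its Lipschitz constant times the distance to the set ([5], Prop. 2.4.3). Therefore we also have

$$\nabla_uH_i(t,u)\in K(t)\big(|(q_i(t),1)|+c_i\big)\operatorname{co}\partial d_{U(t)}(u)+c_iK(t)B.\tag{4.9}$$

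*Compactness.* We have $x_i\to x$ uniformly. The masses of the $\mu_i$ are at most $\kappa$, and the $p_i$ and $q_i$ are bounded by Gronwall's inequality. Along a subsequence, $p_i\to p$ uniformly and $(\dot x_i,\dot p_i)\to(\dot x,\dot p)$ weakly in $L^1$.

We may also assume that the images of $\mu_i$ under $t\mapsto(t,\gamma_i(t))$ converge weakly\* to a measure $\Theta$ on $[0,1]\times K_hB$. Let $\mu$ be the first marginal of $\Theta$, and let $\gamma(t)$ be the conditional mean of the second variable. Then $q_i(t)\to q(t)$ at $t=1$ and outside a countable set.

*The state constraint.* The set where $h^{\varepsilon_i}_{s_i}(t,x_i(t))\le\sqrt{\varepsilon_i}/2$ has $\mu_i$-measure at most $\kappa\exp(-1/(2\sqrt{\varepsilon_i}))$. Outside this set, and for large $i$, $\gamma_i(t)$ is an average of gradients of $h_{s_i}(t,\cdot)$ at points of $x_i(t)+\varepsilon_iB$ where $h_{s_i}>0$. So $\Theta$ is carried by the graph of $t\mapsto\partial^>_xh_s(t,x(t))$. By convexity, $\gamma(t)\in\partial^>_xh_s(t,x(t))$ $\mu$-a.e.

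In particular $h_s(t,x(t))\ge0$ on $\operatorname{supp}\mu$. If $\max_th_s(t,x(t))>0$, the formula for $\mu_i$ shows that $\mu$ has mass $\kappa$ and is carried by the points where this maximum is attained. In either case (4.4) holds.

*Transversality.* Condition (4.3) follows from (4.7) and the closed graph properties of $\operatorname{co}\partial g_s$ and $\partial d_{C_s}$.

*The inclusion.* For almost every $t$, the vector $(\dot x_i(t),-\dot p_i(t))$ is a convex combination of vectors $(f^{\varepsilon_i}_{s_i},\nabla_xH^{\varepsilon_i}_{s_i})$ evaluated at points $u\in\operatorname{supp}\nu_{i,t}$. Take such points $u_i$, converging along a subsequence to some $u$.

By (4.8), $u$ maximizes $H_s(t,x(t),q(t),\cdot,1)$ on $U(t)$. The gradient $\nabla_{x,u}H^{\varepsilon_i}_{s_i}$ is an average of nearby gradients of $H_{s_i}$. By H5, its limit points $(a,\xi)$ lie in $\operatorname{co}\partial_{x,u}H_s(t,x(t),q(t),u,1)$. By (4.9), $\xi\in K(t)|(q(t),1)|\operatorname{co}\partial d_{U(t)}(u)$.

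Thus the distance from $(\dot x_i(t),-\dot p_i(t))$ to the compact convex set $E^0_s(t,x(t),q(t),1)$ tends to zero for almost every $t$. Mazur's lemma gives (4.2).

Finally, integrate (4.8) against $\nu_i$ and let $i\to\infty$. We find that $\nu_t$ is carried by the maximizers of $H_s(t,x(t),q(t),\cdot,1)$. Any other relaxed control generating $x$ gives the same mean of $f_s$, and hence a mean of $L_s$ at least as large. $\square$

**Lemma 4.2.** *Let $x^*=x_{s,\chi^*}$ with $\rho_s(\chi^*)\le1$. Suppose that, for some $\delta>0$, $\Psi_s(\chi)\ge\Psi_s(\chi^*)$ whenever $\|x_{s,\chi}-x^*\|\le\delta$. Then $x^*$ is $\kappa$-critical.*

*Proof.* Put $c=\varepsilon+\sqrt{\omega(\varepsilon)}$. Minimize $\Psi^\varepsilon_s(\chi)+c\|x_{s,\chi}-x^*\|$ on the compact set where $\|x_{s,\chi}-x^*\|\le\delta$. A minimizer satisfies $\|x_{s,\chi}-x^*\|\le2\omega(\varepsilon)/c$, which tends to $0$. For small $\varepsilon$ it is therefore $(\varepsilon,Mc)$-stationary, by (4.5) and (4.6). Let $\varepsilon\to0$ and apply Lemma 4.1. $\square$

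**Step 2: exactness of the penalty.**

**Lemma 4.3.** *There are $\kappa_0>0$ and $r_0\in(0,1]$ such that, for all $s$ and all $\kappa\ge\kappa_0$, every $\kappa$-critical arc of $(P_s)$ within distance $r_0$ of $\bar x_s$ is admissible.*

*Proof.* Otherwise there are $s_i\to s$, $\kappa_i\to\infty$ and inadmissible $\kappa_i$-critical arcs $x_i\to\bar x_s$. If $x_i$ violates the state constraint, then $\mu_i([0,1])=\kappa_i$ by (4.4). If it violates the endpoint constraint, then $|(p_i(0),q_i(1))|\ge\kappa_i-K_g$ by (4.3). Hence

$$\lambda_i:=\big(\|p_i\|+\mu_i([0,1])\big)^{-1}\to0.$$

Multiply $p_i$ and $\mu_i$ by $\lambda_i$. Then (4.2) holds with $\lambda_i$ in place of $1$. Pass to the limit as in the proof of Lemma 4.1, using the closedness of $E^0$, of $\partial^>_xh_s$ and of $\partial d_{C_s}$. We obtain (1.3)–(1.5) for $\bar x_s$, with $\lambda=0$ and $\|p\|+\mu([0,1])=1$. This contradicts normality. $\square$

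For a given $\kappa$, call $s$ *good* if $\Psi_s>0$ on $\{0<\rho_s\le r'\}$ for some $r'>0$.

**Lemma 4.4.** *For all large $\kappa$, the value $s=0$ is good and $\bar x_0$ is $\kappa$-critical.*

*Proof.* Choose $r'\le r_0$ such that $\bar x_0$ is the unique minimizer among the admissible arcs within distance $r'$. At each point of the compact set $\{\rho_0=r'\}$, the function $\Psi_0$ is nondecreasing in $\kappa$ and eventually positive. So $\Psi_0>0$ on this set for all large $\kappa$, and we may assume $\kappa\ge\kappa_0$.

Any minimizer of $\Psi_0$ on $\{\rho_0\le r'\}$ then has $\Psi_0\le0$ and $\rho_0<r'$. Its arc is $\kappa$-critical by Lemma 4.2, and admissible by Lemma 4.3. That arc costs at most $J_0(\bar x_0)$, so it is $\bar x_0$. The minimum is therefore $0$, and it is attained only where $\rho_0=0$. $\square$

*Proof of Proposition 1.1.* Let $x^*$ be a normal local minimizer. Add $\min\{|x-x^*(t)|^2,1\}$ to $L$. Then $x^*$ becomes a strict local minimizer and remains normal. Lemma 4.4, applied to a constant family, shows that it is an extremal of the modified problem. The added term is smooth near $x^*(t)$ and has zero gradient there, so $x^*$ is an extremal of (P). $\square$

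**Step 3: a potential well of uniform depth.** Fix $\kappa\ge\kappa_0$ as in Lemma 4.4. There is no branching value, so compactness of $[0,1]$ and Lemma 4.3 provide $r\in(0,r_0]$ with the following property:

$$\text{for every }s,\text{ any }\kappa\text{-critical arc of }(P_s)\text{ within distance }r\text{ of }\bar x_s\text{ equals }\bar x_s.\tag{4.10}$$

Hence every limit $\chi$ as in Lemma 4.1 with $\rho_s(\chi)\le r$ belongs to $F_s$. Arguing by contradiction and using compactness, we obtain two facts.

**(A)** There is $c>0$ such that, for all $s$ and all $\varepsilon\le c$, no $\chi$ with $r/8\le\rho_s(\chi)\le r$ is $(\varepsilon,c)$-stationary.

**(B)** Given $s$ and $\theta>0$, for all small $\varepsilon$ no $\chi$ with $\rho_s(\chi)\le r$ and $\Psi_s(\chi)\ge\theta$ is $(\varepsilon,0)$-stationary.

Put $d=cr/(16M)$. This number does not depend on $s$.

**Lemma 4.5.** *If $s$ is good, every continuous path in $\{\Psi_s<d\}$ which starts in $F_s$ remains in $\{\rho_s<r/2\}$.*

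*Proof.* We omit the index $s$. Suppose the assertion is false. Then there is a path in $\{\Psi<d,\ \rho\le r/2\}$ which joins a point of $F$ to a point where $\rho=r/2$.

Fix $\theta\in(0,d)$. Choose $\varepsilon\le c$ such that (B) holds and $\omega(\varepsilon)\le\theta/2$. Let $\beta:\mathcal X\to[0,c]$ be continuous, equal to $0$ where $\rho\le r/8$ and to $c$ where $\rho\ge r/4$. Let $Q$ be the compact set $\{\rho\le r,\ \Psi\ge\theta\}$.

By (A) and (B), for each $\chi\in Q$ there is $\chi'$ with $D(\chi,\chi')+\beta(\chi)\Delta(\chi,\chi')<0$. The same $\chi'$ serves on a neighbourhood of $\chi$, and the left side is convex in $\chi'$. A partition of unity therefore gives a continuous map $S:Q\to\mathcal X$ and a number $\eta>0$ such that

$$D(\chi,S\chi)+\beta(\chi)\Delta(\chi,S\chi)\le-2\eta\quad\text{on }Q.$$

Let $\alpha(\chi)=\min\{1,(\Psi(\chi)/\theta-1)^+\}$. On $\{\rho\le r\}$ define the continuous map

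$$\Phi(\chi)=\chi+\tau\alpha(\chi)(S\chi-\chi),$$

with $\Phi(\chi)=\chi$ where $\Psi\le\theta$. By (4.5) and (4.6) we can fix $\tau>0$ so small that, for all $\chi\in Q$,

$$0\le\Psi^\varepsilon(\Phi\chi)\le\Psi^\varepsilon(\chi)-\tau\alpha(\chi)\big[\eta+\beta(\chi)\Delta(\chi,S\chi)\big],\tag{4.11}$$

$$|\rho(\Phi\chi)-\rho(\chi)|\le M\tau\alpha(\chi)\Delta(\chi,S\chi)\le r/4.\tag{4.12}$$

The first inequality in (4.11) is possible because $\Psi^\varepsilon\ge\theta/2$ on $Q$.

Iterate $\Phi$, starting from a point of the path. By (4.11), $\Psi^\varepsilon$ does not increase along the orbit, and its total decrease is less than $2d$. Consider the steps which start where $\rho\ge r/4$. For them $\beta=c$, so by (4.11) and (4.12) they change $\rho$ by at most $2dM/c=r/8$ in total. Every other step ends where $\rho\le r/2$.

Consequently all orbits remain in $\{\rho\le5r/8\}$, and all iterates are defined. The orbit of the last point of the path remains in $\{\rho\ge3r/8\}$. The first point of the path does not move.

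Take an integer $N>2d/(\tau\eta)$. Since $\alpha=1$ where $\Psi\ge2\theta$, (4.11) shows that every orbit enters $\{\Psi<2\theta\}$ within $N$ steps. From then on $\Psi\le2\theta+2\omega(\varepsilon)\le3\theta$ along it.

The image of the path under $\Phi^N$ is thus a path in $\{\Psi\le3\theta\}$ on which $\rho$ takes every value in $[0,3r/8]$. Let $\theta\to0$. By compactness, for each $r'\in(0,3r/8]$ there is $\chi$ with $\rho(\chi)=r'$ and $\Psi(\chi)\le0$. So $s$ is not good, a contradiction. $\square$

**Step 4: continuation.** Fix $s_0\in[0,1]$. Let $V$ be a convex open neighbourhood of $F_{s_0}$ in $\mathcal X$ on which $\Psi_{s_0}<d/2$. By continuity and compactness there are a neighbourhood $I$ of $s_0$ and $r_I\in(0,r]$ such that, for all $s,s'\in I$,

$$|\Psi_s-\Psi_{s'}|<d/2\quad\text{and}\quad|\rho_s-\rho_{s'}|<r/4\quad\text{on }\mathcal X,\tag{4.13}$$

$$\{\rho_s\le r_I,\ \Psi_s\le0\}\subset V.\tag{4.14}$$

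We claim that if one $s'\in I$ is good, then $\Psi_s>0$ on $\{0<\rho_s\le r_I\}$ for every $s\in I$.

The convex set $V$ lies in $\{\Psi_{s'}<d\}$. Let $W$ be the path component of $\{\Psi_{s'}<d\}$ which contains it. Since $\mathcal X$ is locally path connected, $W$ is open, and it is relatively closed in $\{\Psi_{s'}<d\}$. By (4.14) it contains $F_{s'}$, so Lemma 4.5 gives $\rho_{s'}<r/2$ on $W$.

Let $s\in I$ and put

$$Z=\{\chi\in W:\ \Psi_s(\chi)\le0\}.$$

This set contains $F_s$. It is compact, because $\Psi_{s'}\le d/2$ on its closure by (4.13). Let $\chi^*$ be any minimizer of $\Psi_s$ on $Z$, and hence on $W$. Put $x^*=x_{s,\chi^*}$, and note that $\rho_s(\chi^*)<3r/4$.

We check that Lemma 4.2 applies to $\chi^*$. If it does not, there are $\chi_j$ with $x_{s,\chi_j}\to x^*$ and $\Psi_s(\chi_j)<\Psi_s(\chi^*)$. A subsequence converges to some $\chi_\infty$ which generates $x^*$ and satisfies $\Psi_s(\chi_\infty)\le\Psi_s(\chi^*)$. Every point of the segment from $\chi^*$ to $\chi_\infty$ generates $x^*$, so $\Psi_s$ is affine and nonpositive on that segment. By (4.13) the segment lies in $W$. Since $W$ is open, $\chi_j\in W$ for some $j$, contradicting the choice of $\chi^*$.

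Thus $x^*$ is $\kappa$-critical, and $x^*=\bar x_s$ by (4.10). It follows that the minimum of $\Psi_s$ on $Z$ is $0$. Every point of $Z$ is then a minimizer, and so generates $\bar x_s$. Together with (4.14), this proves the claim.

The set of good values is therefore both open and closed in $[0,1]$. By Lemma 4.4 it contains $0$, so it is all of $[0,1]$. Cover $[0,1]$ by finitely many neighbourhoods $I$, and let $r_*$ be the least of the corresponding numbers $r_I$.

Let $x$ be an admissible arc of $(P_s)$ with $0<\|x-\bar x_s\|\le r_*$, and let $\nu$ attain the minimum defining $J_s(x)$. Then

$$J_s(x)-J_s(\bar x_s)=\Psi_s(x(0),\nu)>0.$$

This completes the proof of Theorem 2.1. $\square$

## REFERENCES

[1] A.A. Agrachev and M. Motta, Second order optimality conditions for piecewise regular extremals in optimal control. Preprint, arXiv:2607.10434 (2026).

[2] A.A. Agrachev, G. Stefani and P. Zezza, Strong optimality for a bang-bang trajectory. *SIAM J. Control Optim.* **41** (2002) 991–1014.

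[3] Md.H.A. Biswas and M.d.R. de Pinho, A variant of nonsmooth maximum principle for state constrained problems. Preprint, arXiv:1303.3933 (2013).

[4] J.F. Bonnans and A. Hermant, No-gap second-order optimality conditions for optimal control problems with a single state constraint and control. *Math. Program.* **117** (2009) 21–50.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis.* Wiley, New York (1983).

[6] F.H. Clarke and M.d.R. de Pinho, The nonsmooth maximum principle. *Control Cybernet.* **38** (2009) 1151–1167.

[7] M.d.R. de Pinho, M.M.A. Ferreira and F.A.C.C. Fontes, An Euler-Lagrange inclusion for optimal control problems with state constraints. *J. Dynam. Control Syst.* **8** (2002) 23–45.

[8] M.d.R. de Pinho, M.M. Ferreira and F. Fontes, Unmaximized inclusion necessary conditions for nonconvex constrained optimal control problems. *ESAIM: COCV* **11** (2005) 614–632.

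[9] M.d.R. de Pinho and R.B. Vinter, An Euler-Lagrange inclusion for optimal control problems. *IEEE Trans. Aut. Control* **40** (1995) 1191–1198.

[10] S.V. Emelyanov, S.K. Korovin, N.A. Bobylev and A.V. Bulatov, *Homotopy of Extremal Problems: Theory and Applications.* De Gruyter, Berlin (2007).

[11] A. Ioffe and E. Schwartzman, Metric critical point theory 1. Morse regularity and homotopic stability of a minimum. *J. Math. Pures Appl.* **75** (1996) 125–153.

[12] A. Nowakowski, Field theories in the modern calculus of variations. *Trans. Amer. Math. Soc.* **309** (1988) 725–752.

[13] B. Piccoli and H.J. Sussmann, Regular synthesis and sufficiency conditions for optimality. *SIAM J. Control Optim.* **39** (2000) 359–410.

[14] F. Rampazzo and R.B. Vinter, A theorem on existence of neighbouring trajectories satisfying a state constraint, with applications to optimal control. *IMA J. Math. Control Inform.* **16** (1999) 335–351.

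[15] G. Stefani and P. Zezza, A Hamiltonian approach to sufficiency in optimal control with minimal regularity conditions: Part I. Preprint, arXiv:1507.03794 (2015).

[16] R.B. Vinter, *Optimal Control.* Birkhäuser, Boston (2000).

[17] J. Warga, *Optimal Control of Differential and Functional Equations.* Academic Press, New York (1972).

[18] J. Warga, Necessary conditions without differentiability assumptions in optimal control. *J. Differential Equations* **18** (1975) 41–62.

[19] V. Zeidan, A modified Hamilton-Jacobi approach in the generalized problem of Bolza. *Appl. Math. Optim.* **11** (1984) 97–109.
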